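# STRIP-PACKING WITH AN ADDITIVE ERROR BELOW THE SQUARE ROOT OF THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

For every fixed $0<c<1/10$, we give a deterministic polynomial-time algorithm that packs rectangles with sides at most 1, without rotations, into a unit strip within height $\mathrm{Opt}+O\big(1+\sqrt{\mathrm{Opt}}/\log^c(2+\mathrm{Opt})\big)$. It is an asymptotic fully polynomial approximation scheme whose additive term is $o(1/\varepsilon)$. The guarantee holds against the fractional optimum, and we show that against this bound no more than a polylogarithmic factor can be gained over the square root.

## 1. Introduction.

### 1.1. Results.

An instance of *strip-packing* is a list $L$ of $n$ rectangles with rational side lengths in $(0,1]$. They must be placed, without overlap or rotation, in a strip of width 1, using as little height as possible. We write $\mathrm{Opt}(L)$ for the minimum height, $A(L)$ for the height used by an algorithm $A$, and $s(L)$ for the total area. Logarithms are to base 2.

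DEFINITION 1. The *fractional optimum* $\mathrm{lin}(L)$ is the least height needed when the rectangles may first be sliced horizontally. Thus $s(L)\le \mathrm{lin}(L)\le \mathrm{Opt}(L)$.

THEOREM 1. *Fix $0<c<1/10$. There is a deterministic polynomial-time algorithm $A$ such that, for every list $L$,*
$$A(L)\le \mathrm{lin}(L)+O\!\left(1+\frac{\sqrt{\mathrm{lin}(L)}}{\log^{c}(2+\mathrm{lin}(L))}\right).$$
*Consequently, for all $0<\varepsilon\le 1/2$ simultaneously,*
$$A(L)\le(1+\varepsilon)\,\mathrm{Opt}(L)+O\!\left(\frac{1}{\varepsilon\log^{2c}(1/\varepsilon)}\right).$$

Only the power of the logarithm in the first bound can be improved.

THEOREM 2. *There are lists $L$ with $\mathrm{lin}(L)$ arbitrarily large and*
$$\mathrm{Opt}(L)\ge \mathrm{lin}(L)+\frac{\sqrt{\mathrm{lin}(L)}}{\log^{22}\mathrm{lin}(L)}.$$

When the widths are bounded below, the saving is polynomial.

THEOREM 3. *Fix an integer $d\ge1$. Lists in which every width is at least $1/d$ can be packed in polynomial time within height $\mathrm{lin}(L)+O\big(1+\mathrm{lin}(L)^{d/(2d+1)}\big)$.*

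Kenyon and Rémila (2000) obtained height $(1+\varepsilon)\mathrm{Opt}(L)+O(1/\varepsilon^2)$ in time polynomial in $n$ and $1/\varepsilon$. Bougeret et al. (2011) and Sviridenko (2012) lowered the additive term to $O(\varepsilon^{-1}\log(1/\varepsilon))$. In Sviridenko's formulation the height is $\mathrm{Opt}+O(\sqrt{\mathrm{Opt}\log \mathrm{Opt}})$. To our knowledge these are the best published guarantees for a fully polynomial scheme. Jansen and Solis-Oba (2009) and Jansen and Rau (2019) reach additive term 1, but their running times are not polynomial in $1/\varepsilon$.

In bin-packing, the gap to the corresponding relaxation is $O(\log\mathrm{Opt})$ (Hoberg and Rothvoss 2017). It was only recently shown to be unbounded (OpenAI 2026, Doron-Arad 2026). Theorem 2 shows that unequal heights make the gap far larger.

### 1.2. Methods.

The Kenyon–Rémila algorithm rounds the widths to $m$ values, solves a linear program, and builds one layer for each configuration used. At best, rounding costs about $\mathrm{Opt}/m$, and the ragged tops of the layers cost about $m$. Balancing these terms gives $\sqrt{\mathrm{Opt}}$. To go lower, we make the average layer boundary cost $o(1)$.

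We first treat two special cases. If the configurations have few distinct widths, similar ones can be *interlocked*: their columns continue from one layer into the next and move sideways one at a time. If all rectangles are narrow, they can be gathered into narrow containers, inside which a boundary is cheap.

In general these methods conflict. The first wants the layers ordered by the shape of their wide part, and the second by the width of their narrow part. We reconcile the two orders by charging each configuration a small penalty per distinct width. By duality, a configuration too complicated for interlocking then has many well-separated choices for its narrow part. A greedy selection among these choices makes the two orders nearly agree.

The linear program and grouping by height come from Kenyon and Rémila (2000), who built on Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982). Grouping separately at each scale also goes back to Karmarkar and Karp. Hoberg and Rothvoss (2017) pack items into containers and containers into bins. The exchange in Lemma 7 adapts the sparsification arguments of Eisenbrand and Shmonin (2006) and Jansen et al. (2016). The potential in the lower bound is modelled on the functional of Bony (1987) for one-dimensional gases.

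We use two known results.

THEOREM 4 (COFFMAN ET AL. 1980). *Next-Fit-Decreasing-Height packs any list $L$ within height $2s(L)+1$.*

THEOREM 5 (SEE KARMARKAR AND KARP 1982, PLOTKIN ET AL. 1995, JANSEN 2003). *Consider a feasible program $\min\{\gamma\cdot x: Mx\ge b,\ x\ge0\}$ with $m$ constraints, nonnegative rational data, positive costs, and implicitly given columns of polynomial encoding length. Suppose that for all $y\ge0$ and $\eta>0$, a column maximizing $y\cdot M_j/\gamma_j$ within a factor $1-\eta$ can be found in time polynomial in the input length and $1/\eta$. Then a feasible solution within a factor $1+\eta$ of optimal, with at most $m$ nonzero coordinates, can also be found in such time.*

## 2. The algorithm.

### 2.1. Definitions.

A *configuration* $C$ is a finite, possibly empty, multiset of positive numbers, called *slots*, whose sum $w(C)$ is at most 1. Let $C(u)$ be the multiplicity of the width $u$, and $\varphi(C)$ the number of distinct widths. A *part* of $C$ is a submultiset. It is *whole* if it contains all or none of the copies of each width.

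A *row* is a configuration together with a height $x\ge0$. A *plan* is a finite family of rows, and its height is the sum of theirs. If $b_u$ is the total height of the rectangles of width $u$, then by Kenyon and Rémila (2000, Lemma 1),
$$\mathrm{lin}(L)=\min\Big\{\sum_C x_C:\ \sum_C C(u)x_C\ge b_u\text{ for all }u,\ x\ge0\Big\},\tag{1}$$
where $C$ ranges over configurations made of widths of $L$.

The *profile* of a list or plan maps $t\in(0,1]$ to the total height of its rectangles or slots of width at least $t$. Its integral is the area. A function $g$ *covers $f$ with loss $e$* if $f\le g+R$ for some nonnegative nonincreasing $R$ with $\int_0^1R\le e$. We apply this term to lists and plans through their profiles. Losses add when coverings are summed or composed, and deleting slots causes a loss of at most their area.

A *box* is a rectangle with a *filling*, which is a plan of the same height whose rows are no wider than the box. The fillings of boxes of one width can be concatenated and recut to fill any other boxes of that width and the same total height.

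Given $q$ linear functions of the heights of some rows, we can find new nonnegative heights that preserve all $q$ values and of which at most $q$ are nonzero. It suffices to compute a basic solution. We call this *reweighting*, and we discard the rows of height zero.

**Parameters.** Fix a rational $c'$ with $c<c'<1/10$. Let $H$ be the least power of 4 that is at least $2s(L)+1$, so that $\mathrm{lin}(L)\le H\le 8\,\mathrm{lin}(L)+4$. We assume that $H$ exceeds a constant depending on $c'$, since otherwise Theorem 4 suffices. Put
$$\ell=\log H,\qquad \lambda=\frac1{\ell^2\sqrt H},\qquad \alpha=\max\{2^{-i}:2^{-i}\le\ell^{-c'}\},\qquad E=\alpha\sqrt H,$$
where $i$ ranges over the integers. Note that $E\ge\sqrt H/\ell$. Our total loss will be $O(E\log(1/\alpha))$.

### 2.2. Solving two special cases.

#### 2.2.1. From tracks to strip-packing.

A *track* is a sequence of rectangles $I_k\times[z_{k-1},z_k)$, its *segments*, with $z_0<z_1<\cdots$ and arbitrary horizontal intervals $I_k$. Its *shadow* is the union of the rectangles $I_k\times[z_{k-1},z_k+1)$. A *system* is a family of tracks whose shadows have disjoint interiors. It *lies in* a region if all the shadows do.

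A *$t$-run* is a maximal sequence of consecutive segments of one track, all of width at least $t$. The *capacity* of a system is the function
$$g(t)=\sum_{t\text{-runs}}\max(0,\ \text{height of the run}-1).$$

LEMMA 1. *Suppose a system lies in $[0,1]\times[0,X]$ and its capacity covers a list with loss $e$. Then the list can be packed in polynomial time within height $X+2e+1$.*

PROOF. Fill the tracks one after another, each from the bottom up. At the current height, take the widest unused rectangle that is no wider than the current segment. Place it at the left edge of the segment and advance to its top. If there is no such rectangle, advance to the top of the segment. Rectangles in one track are vertically disjoint and stay in its shadow, so the packing is valid.

Let $f\le g+R$ be the profile of the list, and let $U$ be the profile of the rectangles left over. Suppose a rectangle of width $t$ is left over. Then every step starting in a $t$-run placed a rectangle of width at least $t$. These rectangles span the run, except possibly its lowest unit. Hence $U(t)\le f(t)-g(t)\le R(t)$.

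For any $t$ with $U(t)>0$, let $t'\ge t$ be the least leftover width. Then $U(t)=U(t')\le R(t')\le R(t)$. So the leftover area is at most $e$, and Theorem 4 packs it on top. □

#### 2.2.2. The case of few widths.

LEMMA 2. *Consider at most $r$ configurations, each with at most $d$ slots and at most $k$ distinct widths, and an integer $\kappa\ge1$. We can label them, using at most $(\kappa d+1)^k$ labels, so that the following holds.*

*Give the configurations arbitrary heights, and divide the resulting rows into $b$ bundles, each having a single label. Draw each bundle as a left-justified stack of rectangles $w(C)\times x$, the stacks being disjoint. Then we can construct a system lying in the stacks whose capacity covers the rows with loss*
$$2b+3d^2\lceil rk/\kappa\rceil.$$

PROOF. Sort by $u$ the at most $rk$ pairs consisting of a configuration and a width $u$ occurring in it. Cut this sequence into at most $\kappa$ consecutive *colors* of at most $\lceil rk/\kappa\rceil$ pairs each. The label of a configuration lists the color and multiplicity of each of its widths, in increasing order of width.

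Consider a bundle whose $i$th row occupies the heights $[z_{i-1},z_i)$ and has slots $u_{i1}\le\dots\le u_{ip}$. The number $p\le d$ and the color of the $j$th slot do not depend on $i$. Put $v_j=\min_i u_{ij}$ and $m_j=p+1-j$.

We build $p$ tracks. The *base position* of track $j$ is the $j$th interval when $v_1,\dots,v_p$ are laid side by side from the left. Its *position for row $i$* is defined in the same way from $u_{i1},\dots,u_{ip}$. Track $j$ uses its position for row $i$ at the heights
$$[z_{i-1}+m_j,\ z_i-m_j),$$
if this interval is nonempty, and its base position at all other heights. All tracks stop one unit below the top of the bundle, and a bundle of height at most 1 gets no tracks. The shadows then lie in the stack.

Let $j<j'$. The base position of $j$ is to the left of every position of $j'$. The shadow of the segment of $j$ for row $i$ occupies the heights $[z_{i-1}+m_j,z_i-m_j+1)$. Since $m_{j'}\le m_j-1$, the shadow of $j'$ at these heights consists only of its position for row $i$. So the tracks form a system.

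Fix $t$. If $t\le v_j$, track $j$ contributes to the capacity at least the height of the bundle minus 2. If $t>v_j$, every row with $u_{ij}\ge t$ contributes at least its height minus $(2d+1)$. Summing over all bundles, the profile exceeds the capacity by at most
$$2\,\#\{j: v_j\ge t\}+(2d+1)\,\#\{(i,j): v_j<t\le u_{ij}\}.$$

The first term is nonincreasing and has integral at most $2b$. A slot counted in the second term has a color containing both a width below $t$ and a width at least $t$. At most one color does so, and it accounts for at most $d\lceil rk/\kappa\rceil$ slots. Thus the second term is at most the constant $3d^2\lceil rk/\kappa\rceil$. □

#### 2.2.3. The narrow case.

We need a form of linear grouping that applies to entire rows.

LEMMA 3. *Let $(C_i,x_i)$, $1\le i\le p$, be rows of total height $X$, listed by nonincreasing width. Suppose that all slots are at most $a$ and that $w(C_1)-w(C_p)\le\rho$. For any $G>0$, we can cut the sequence into at most $2X/G+1$ consecutive groups with the following property. If $t_i$ is the least row width in the group of $i$, then boxes $t_i\times x_i$ can be given fillings that cover the rows with loss $G(\rho+a)$.*

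We call these boxes *containers*. If each $C_i$ is a single slot, it follows that the slots $t_i$ with heights $x_i$ cover the rows with loss $2aG$.

PROOF. Start a new group whenever the next row would bring the height of the current group above $G$. Each group is a single row or has height at most $G$. Two consecutive groups have total height above $G$, which bounds their number.

Stack the rows from bottom to top in the given order, and stack the containers likewise. Move the content at each height $z\ge G$ to the container at height $z-G$. It fits, because either that container is as wide as its own row, or its group ends at height at most $z$.

From the lowest $\min(G,X)$ units of the stack, delete slots until each row has width at most $w(C_p)$. This deletes area at most $G(\rho+a)$. What remains fits in any container, and we put it in the vacant top portion. □

LEMMA 4. *Consider disjoint boxes whose widths sum to $\Omega$ and whose heights sum to at most $4H$. Suppose all slots of their fillings lie in $[\lambda,\alpha^4]$. We can construct a system lying in the boxes whose capacity covers the fillings with loss $O(\Omega+E)$.*

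PROOF. For $a=\alpha,\alpha/2,\alpha/4,\dots$, let *class $a$* consist of the slots in $(a^4/16,a^4]$. A nonempty class has $a^4\ge\lambda$, and hence $a\sqrt H\ge1$.

In each row, divide the slots of class $a$ greedily into *full parcels*, of width in $(a^2-a^4,a^2]$, and at most one *remainder*, of width at most $a^2$. Apply Lemma 3 twice for each class.

- The full parcels have total height at most $8H/a^2$. Use $G=\sqrt H/a^3$ and $\rho=a^4$.
- The remainders have total height at most $4H$. Use $G=\sqrt H/a$ and $\rho=a^2$.

Each application produces $O(a\sqrt H)$ container widths and has loss $O(a\sqrt H)$. Summed over $a$, the loss is $O(E)$, and there are $O(E)$ kinds of container, a kind being a class together with a width.

Replace each parcel and remainder by its container. Reweight the rows, preserving the height of each original box and the total height of each kind of container. Every box keeps at least one row, and there are $O(E)$ further rows. So the row widths sum to at most $\Omega+O(E)$. Draw the rows in their boxes and redistribute the container fillings. We obtain *small boxes* of total width at most $\Omega+O(E)$, those of class $a$ having width at most $a^2$.

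The slots in the small boxes of class $a$ have total height at most $64H/a^4$. Round them individually by Lemma 3 with $G=\sqrt H/a^3$. This has loss $O(a\sqrt H)$ and leaves $O(\sqrt H/a)$ widths. Reweight, preserving the height of each small box of the class and the total height of each width. Beyond one row per small box, there remain $O(\sqrt H/a)$ rows, of total width $O(a\sqrt H)$.

Over all classes, the row widths now sum to $O(\Omega+E)$. Draw each slot as a column $u\times x$ and, if $x>1$, make its lowest $x-1$ units a track. The capacity of the column is at least $x-2$ for $t\le u$, so it causes loss at most $2u$. These losses sum to $O(\Omega+E)$. □

### 2.3. From general strip-packing to the special cases.

#### 2.3.1. Merging and grouping.

LEMMA 5. *We can compute lists $L'$ and $L''$, with all widths at least $\lambda$, such that:*

(i) *a packing of $L'$ yields a packing of $L$ of no greater height;*

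(ii) *$L''$ covers $L'$ with loss $O(E)$, and $\mathrm{lin}(L'')\le \mathrm{lin}(L)+O(\lambda H)$;*

(iii) *$L''$ has at most $1/\lambda$ distinct widths, of which $O(\alpha^{-1}\sqrt H\log(1/\alpha))$ exceed $\alpha^4$.*

PROOF. Sort the rectangles of width below $\lambda$ by nonincreasing height. Place them side by side on shelves, closing a shelf when its width reaches $\lambda$. Pad the last shelf to width $\lambda$ if necessary. Replacing each shelf by its bounding rectangle gives $L'$.

If the shelf heights are $h_1\ge h_2\ge\cdots$, followed by 0, then shelf $i$ wastes area at most $2\lambda(h_i-h_{i+1})$. Hence $s(L')\le s(L)+2\lambda$.

Take a left-justified optimal fractional packing of the unmerged rectangles, in a strip of height $(\mathrm{lin}(L)+2\lambda)/(1-2\lambda)$. Insert slices of shelves wherever the free width is at least $2\lambda$. If this process got stuck, the occupied area would exceed $s(L')$. Thus $\mathrm{lin}(L')\le\mathrm{lin}(L)+O(\lambda H)$.

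For $a=1,1/2,1/4,\dots$, let $X_a$ be the total height of the rectangles of $L'$ with width in $(a/2,a]$. When $X_a>0$, round these widths down by Lemma 3 with $G=\alpha X_a/\sqrt H$. This gives $L''$, with $\mathrm{lin}(L'')\le\mathrm{lin}(L')$. The loss is
$$\sum_a 2a\alpha X_a/\sqrt H\le4\alpha s(L')/\sqrt H=O(E).$$
There are at most $\ell$ nonempty ranges, each retaining at most $2\sqrt H/\alpha+1$ widths. This proves (iii). □

#### 2.3.2. The penalized linear program.

Under the constraints of (1) for $L''$, we
$$\text{minimize }\sum_C\big(1+\lambda\varphi(C)\big)x_C.\tag{2}$$

Theorem 5 applies to this program. Given nonzero prices $y$, round them down to multiples of $\eta\lambda y_{\max}/2$. A configuration has at most $1/\lambda$ slots, so its price falls by at most $\eta y_{\max}/2$. The best ratio of price to cost is at least $y_{\max}/2$. Dynamic programming over the widths finds the narrowest configuration for each rounded price and each value of $\varphi$, and the best of these is the required column.

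The optimum of (2) is $O(H)$. We can therefore compute in polynomial time a solution within $\lambda^2/2$ of optimal that has at most $1/\lambda$ rows. Delete the rows of height below $\lambda$, and call the resulting plan $\Pi$. It covers $L''$ with loss 1.

#### 2.3.3. Splitting the rows.

Put $d=\alpha^{-4}$ and $Q_0=(\ell^5d+1)^d$. Let $Q=2^{k_0}$ be the least power of 2 that is at least $\alpha^{-2}\ell^6Q_0$, and put $k_1=k_0/\alpha^2$. Then $d\le k_0=O(d\log\ell)$. Since $c'<1/10$,
$$k_0k_1=O(\alpha^{-10}\log^2\ell)=o(\ell),\qquad\text{so}\qquad Q^{k_1}=H^{o(1)}.\tag{3}$$

A row of $\Pi$ is *simple* if it has at most $k_1$ distinct widths, each of multiplicity at most $Q/\alpha^2$. Otherwise it is *rich*. The *head* of a rich row consists of its slots above $\alpha^4$, and the *tail* consists of the others. Label the heads by Lemma 2 with $r=1/\lambda$, $k=d$ and $\kappa=\ell^5$. Each rich row thus receives one of at most $Q_0$ labels.

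We will split each tail into a *body* and a *rest*. The *windows* are the disjoint intervals $[j\alpha^2,j\alpha^2+2\alpha^4]$ for integers $0\le j\le\alpha^{-2}$.

LEMMA 6. *In a rich row whose tail is wider than $3\alpha^2$, we can find at least $\ell^6Q_0$ distinct parts of the tail, called candidates, such that:*

(i) *each candidate has its width in a window and leaves a rest of width at most $2\alpha^2$;*

(ii) *the candidates have the form $Z+S$ with $Z$ fixed, where either all the $S$ are whole parts of the row, or all consist of copies of one and the same width.*

PROOF. We first find a part $F$ of the tail with $w(F)\le\alpha^2$, together with $Q$ parts $S$ of $F$.

If a width $u$ has multiplicity above $Q/\alpha^2$, then $u<\alpha^2/Q\le\alpha^4$. Let $F$ consist of $Q$ copies of $u$, and take its nonempty parts.

Otherwise the row has more than $k_1$ distinct widths. Let $F$ consist of all copies of the $k_0$ widths with the least contributions $uC(u)$, and take its whole parts. Then $w(F)\le k_0/k_1=\alpha^2$. Each of these contributions is at most $1/(k_1-k_0)\le1/k_0\le\alpha^4$, so $F$ lies in the tail.

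At least $\alpha^2Q\ge\ell^6Q_0$ of the parts $S$ have widths in a common interval $[\sigma,\sigma+\alpha^4]$, with $\sigma\ge0$. Keep these. Let $T$ be the tail minus $F$, and put $j=\lfloor(\sigma+w(T))/\alpha^2\rfloor$. Since $w(T)>2\alpha^2$, we have $j\alpha^2>\sigma$.

Form $Z$ by taking slots of $T$ one at a time until $\sigma+w(Z)\ge j\alpha^2$. The overshoot is less than $\alpha^4$, so every $w(Z+S)$ lies in window $j$. Also $w(T)-w(Z)<\alpha^2$, so the rest has width at most $2\alpha^2$. □

**Choosing the bodies.** A rich row whose tail has width at most $3\alpha^2$ gets the empty body. Declare all other rich rows *open*, and scan all their candidates by nondecreasing width, cutting the scan into *stretches* as follows.

End the current stretch as soon as it contains candidates of $\ell^3$ open rows with the same label. Each of these $\ell^3$ rows takes one of its candidates in the stretch as its body, and ceases to be open. The last stretch may be incomplete. Rows still open at the end take arbitrary candidates.

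The *body order* lists first the rows with empty body, sorted by label. It then lists the other rich rows in the order in which their chosen candidates were scanned. Body widths are nondecreasing in this order.

### 2.4. The overall algorithm.

(1) Compute $L'$, $L''$ and $\Pi$.

(2) Apply Lemma 2 to the simple rows, with slot bound $Q^2$, $k=k_1$, $\kappa=Q^5$, and one bundle per label. Stack these bundles in the strip.

(3) Label the heads of the rich rows and choose their bodies.

(4) In each window, apply Lemma 3 to the bodies, in reverse body order, with $G=\sqrt H/\alpha$. Apply it once more to all the rests, with the same $G$. Replace the bodies and rests by their containers.

(5) Cut the body order into *bundles* wherever the label or the group of the body changes. Reweight the rich rows, preserving the height of each bundle, the total height of rest containers of each width, and the total height of head slots of each width.

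(6) Stack these bundles above the simple ones. In each bundle the body containers have equal width, and we join them into one box at the left border. The heads are stacked immediately to its right. Each rest container is a box at the right border of its row. Redistribute the container fillings among these boxes.

(7) Build tracks for the heads by Lemma 2, and in the boxes by Lemma 4. Pack $L'$ by Lemma 1, using these tracks and those of Step (2).

## 3. The analysis.

The main task is to show that Step (5) creates few bundles. We use an optimal solution $y\ge0$ of the dual of (2), which the algorithm need not know. Write $y(C)=\sum_uC(u)y_u$. The dual constraints give
$$y(C)\le1+\lambda\varphi(C)\le2$$
for every configuration $C$ of widths of $L''$. Put
$$\Lambda=\lambda\big(1+\log(1+4/\lambda^2)\big)=O(\lambda\ell),\qquad Y(S)=y(S)+w(S)\in[0,3].$$

LEMMA 7. (i) *The height of $\Pi$ is at most $\mathrm{lin}(L)+O(\sqrt H/\ell)$.*

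(ii) *If $S$ and $S'$ are parts of rows of $\Pi$, possibly different rows, and $w(S)\le w(S')$, then $Y(S)\le Y(S')+\Lambda$.*

(iii) *The values of $Y$ on distinct candidates of one row differ by at least $\lambda/2$.*

PROOF. Let $\mu>0$, and suppose that $C$ maximizes $y-\mu\varphi$ over all configurations to within $\mu/2$. Take distinct whole parts $S,S'$ of $C$ with $w(S)\le w(S')$. Some width occurs in $S'$ but not in $S$. Hence $C-S'+S$ is a configuration with fewer distinct widths than $C$. Comparing it with $C$ gives
$$y(S')-y(S)\ge\mu/2.\tag{4}$$

Apply this with $\mu=\lambda^2$ to an exact maximizer $C^*$. Its $2^{\varphi(C^*)}$ whole parts have prices in $[0,2]$, so $2^{\varphi(C^*)}\le1+4/\lambda^2$. Every configuration $C$ therefore satisfies
$$y(C)\le y(C^*)+\lambda^2\varphi(C)\le1+\lambda\varphi(C^*)+\lambda\le1+\Lambda.\tag{5}$$
Thus $y/(1+\Lambda)$ is feasible for the dual of (1), and the optimum of (2) is at most $(1+\Lambda)\mathrm{lin}(L'')$. As $\Lambda H=O(\sqrt H/\ell)$, Lemma 5 gives (i).

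The computed solution of (2) satisfies
$$\sum_Cx_C\big(1+\lambda\varphi(C)-y(C)\big)\le\lambda^2/2,$$
and all terms are nonnegative. Each row $C$ of $\Pi$ has height at least $\lambda$, so
$$y(C)\ge1+\lambda\varphi(C)-\lambda/2.\tag{6}$$
In particular $C$ is nonempty and $y(C)\ge1$.

For (ii), let $S'$ be a part of the row $C$. Then $C-S'+S$ is a configuration, and (5) gives $y(S)\le y(S')+\Lambda$. Now add $w(S)\le w(S')$.

For (iii), inequality (6) shows that every row of $\Pi$ maximizes $y-\lambda\varphi$ to within $\lambda/2$. By (4), the values of $Y$ on its whole parts differ by at least $\lambda/2$. Different numbers of copies of one width have values at least $\lambda$ apart. Since $Y$ is additive, Lemma 6(ii) completes the proof. □

LEMMA 8. *The label changes $O(\sqrt H/\ell)$ times along the body order.*

PROOF. There are at most $1/\lambda$ rows, so the number $p$ of stretches is at most $1/(\lambda\ell^3)+1=\sqrt H/\ell+1$.

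Let $a_i$ and $b_i$ be the least and greatest values of $Y$ in stretch $i$. By Lemma 7(ii), $b_i\le a_{i+1}+\Lambda$. Hence
$$\sum_i(b_i-a_i)\le3+p\Lambda.$$

Let $N$ be the number of rows still open at the end. By the stopping rule, a stretch contains candidates of at most $\ell^3Q_0$ of them. By Lemma 7(iii), stretch $i$ contains at most $1+2(b_i-a_i)/\lambda$ candidates of any one row. Counting the candidates of these $N$ rows gives
$$N\ell^6Q_0\le\ell^3Q_0\Big(p+\frac{6+2p\Lambda}{\lambda}\Big)=O(\ell^5Q_0\sqrt H).$$
So $N=O(\sqrt H/\ell)$.

The rows that cease to be open in one stretch share a label. The label therefore changes at most $Q_0+p+2N$ times, and $Q_0=H^{o(1)}$ by (3). □

PROOF OF THEOREM 1. Let $X\le2H$ be the height of $\Pi$. Step (4) does not widen any row, and Step (5) preserves the total height. So the stacks and boxes are disjoint, and all the tracks form a system lying in $[0,1]\times[0,X]$. We add up the losses.

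*Step (1).* The plan $\Pi$ covers $L'$ with loss $O(E)$.

*Step (2).* By (3), $k_1/\alpha^2\le k_0k_1\le\ell\le Q$. Thus a simple row has at most $k_1Q/\alpha^2\le Q^2$ slots, as required. The loss is at most
$$2(Q^7+1)^{k_1}+3Q^4\Big\lceil\frac{k_1}{\lambda Q^5}\Big\rceil\le H^{o(1)}+\frac{3\ell}{\lambda Q}=O(E),$$
where we used $Q\ge\ell^6$.

*Step (4).* The bodies lose at most $(\alpha^{-2}+1)\cdot3\alpha^4G=O(E)$. They form at most $2X/G+\alpha^{-2}+1=O(E)$ groups. The rests lose at most $(3\alpha^2+\alpha^4)G=O(E)$, and their containers have $O(E)$ distinct widths.

*Steps (5) and (6).* These preserve the total profile of the heads and the total profile of the fillings. By Lemma 8 there are $O(E)$ bundles. By Lemma 5(iii), reweighting leaves $O(\alpha^{-1}\sqrt H\log(1/\alpha))$ rich rows. There is one body box per bundle, and one rest box of width at most $3\alpha^2$ per row. So the widths of the boxes sum to $O(E\log(1/\alpha))$. Their heights sum to at most $2X\le4H$.

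*Step (7).* By Lemma 4 the boxes lose $O(E\log(1/\alpha))$. Since $d=O(\ell^{2/5})$, Lemma 2 shows that the heads lose
$$O(E)+3d^2\Big\lceil\frac{d}{\lambda\ell^5}\Big\rceil=O(E).$$

The capacity of the system thus covers $L'$ with loss $O(E\log(1/\alpha))$. By Lemmas 1 and 7(i), and because $c<c'$,
$$A(L)\le\mathrm{lin}(L)+O\big(\alpha\log(1/\alpha)\sqrt H\big)\le\mathrm{lin}(L)+O(\sqrt H/\ell^{c}).$$
This is the first bound.

For the running time, note that $H=O(n)$, that rows have at most $1/\lambda=O(H)$ slots, and that each row has $H^{o(1)}$ candidates. Apart from solving (2), the algorithm performs a constant number of rounds of sorting, greedy scanning and reweighting, all on objects of polynomial size.

For the second bound, put $z=\mathrm{lin}(L)$. If $z\le1/\varepsilon$, the error is $O(\varepsilon^{-1/2})$, which is within the claimed term. If $z>1/\varepsilon$, then for any constant $K$,
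$$\frac{K\sqrt z}{\log^c(2+z)}\le\frac{K\sqrt z}{\log^c(1/\varepsilon)}\le\varepsilon z+\frac{K^2}{4\varepsilon\log^{2c}(1/\varepsilon)}.\qquad□$$

PROOF OF THEOREM 3. Here $d$ is the constant in the statement. The rectangles have total height at most $dH$. Round their widths down by Lemma 3 with $G=\lceil H^{d/(2d+1)}\rceil$. This has loss $2G$ and leaves $O(H/G)$ widths. Program (1) has polynomial size, and a basic optimal solution has $O(H/G)$ rows.

Apply Lemma 2 with $k=d$, $\kappa=\lceil H^{1/(2d+1)}\rceil$ and one bundle per label. The loss is $O(\kappa^d+H/(G\kappa))=O(G)$. Lemma 1 finishes the proof. □

## 4. The lower bound.

We now prove Theorem 2, with notation independent of §§2–3. In our instance, the widths force a nearly perfect packing to change its configuration often. The heights make the upper edges of different rectangles drift slowly apart, which prevents such changes.

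### 4.1. The instance.

Let $D$ be a large integer. All asymptotic notation refers to $D\to\infty$. Put $B=10D^3$, and scale the strip to width $W=4DB^3=O(D^{10})$. For each *type* $v\in\{1,\dots,D\}$ let
$$u_v=B^3+vB^2+v^2B+2^{v-D}\in[B^3,2B^3).$$

For a multiset $S$ of types, let $u(S)$ be the sum of their widths. Call $(|S|,\sum_{v\in S}v,\sum_{v\in S}v^2)$ its *signature*. The subsets of $\{1,\dots,D\}$ have at most $8D^6$ signatures. So there is a family $\mathcal P$ of $M\ge2^D/(8D^6)$ subsets with a common signature. The numbers $u(P)$, $P\in\mathcal P$, are distinct and less than $W/2$.

Put $\theta=1/(MD^7)$. The list $L$ contains:

- for each $P\in\mathcal P$, exactly $M$ *big* rectangles of width $W-u(P)$ and height 1;
- for each type $v$, as many *small* rectangles of width $u_v$ and height $1/(1+v\theta)$ as fit in total height $M\cdot\#\{P\in\mathcal P:v\in P\}$.

One row of height $M$ for each $P$ gives a fractional packing, and no two big rectangles fit side by side. Hence $\mathrm{lin}(L)=M^2$. The area is at least $WM^2-\sum_vu_v\ge W(M^2-1)$.

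### 4.2. The proof.

Suppose that $L$ is packed within height $X=M^2+M/D^{22}$. The free area is then $O(M/D^{12})$.

Call $z\in[0,X]$ *good* if the horizontal line at height $z$ contains no edge of a rectangle, meets a big rectangle, and has free length less than 1. Otherwise call $z$ *bad*. A good height is *full* if its free length is zero.

The lines meeting no big rectangle have measure $X-M^2$. So the bad heights have measure $\beta=O(M/D^{12})$. Free lengths are multiples of $2^{-D}$, so the good heights that are not full have measure $O(2^DM/D^{12})=o(M^2)$.

Let $S(z)$ be the multiset of types of the small rectangles met at height $z$.

LEMMA 9. *At every good height, $S(z)$ has the common signature of $\mathcal P$. For any fixed $S$, the full heights with $S(z)=S$ have measure at most $M$.*

PROOF. If the big rectangle met at $z$ belongs to $P$, then $0\le u(P)-u(S(z))<1$. In particular $|S(z)|\le2D$. Write this difference as
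$$\delta_0B^3+\delta_1B^2+\delta_2B+\delta_3,$$
where the integers $\delta_0,\delta_1,\delta_2$ are the differences of the signatures. We have $|\delta_1|,|\delta_2|,|\delta_3|\le B/5$, which forces $\delta_0=\delta_1=\delta_2=0$.

A full line with $S(z)=S$ meets a big rectangle of width $W-u(S)$. There are at most $M$ of these, each of height 1. □

If a small rectangle $i$ has type $v_i$ and lower edge at height $b_i$, define its *phase* by
$$p_i(z)=(1+v_i\theta)(z-b_i)\in\mathbb R/\mathbb Z.$$
The phase moves at speed at most 2 and vanishes at both horizontal edges of the rectangle. Put $\tau=D^{-5}$. A good height is *crowded* if it meets two small rectangles of different types whose phases are at distance less than $\tau$.

The good heights form finitely many open intervals, on each of which the set of rectangles met is constant. A *gap* is the closed interval $J$, possibly a point, between two consecutive ones. A small rectangle *ends* at $J$ if it is met just below $J$ but not just above, and *starts* at $J$ in the opposite case. The corresponding edge lies in $J$, so the phase of such a rectangle stays within $2|J|$ of 0 throughout $J$. By Lemma 9, the rectangles ending at $J$ and those starting at $J$ have equal signatures.

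LEMMA 10. *The crowded heights have measure $o(M^2)$.*

PROOF. Let $\psi$ be the continuous odd function on $\mathbb R/\mathbb Z$ whose slope is $1/(2\tau)-1$ within distance $\tau$ of 0, and $-1$ elsewhere. It is $(1/\tau)$-Lipschitz, and $|\psi|\le1$. At a good height put
$$\Phi(z)=\sum_{i,j}v_i\,\psi\big(p_i(z)-p_j(z)\big),$$
where $i$ and $j$ range over the at most $D$ small rectangles met. Then $|\Phi|\le D^3$. Almost everywhere on the good intervals,
$$\Phi'(z)=\theta\sum_{i<j}(v_i-v_j)^2\psi'(p_i-p_j)\ge\theta\Big(\frac{\mathbf 1[z\text{ is crowded}]}{2\tau}-D^4\Big),$$
with pairs of equal type contributing zero.

Consider the limits of $\Phi$ at the two ends of a gap $J$. In both sums, replace the phase of each ending or starting rectangle by 0, and every other phase by its value at the bottom of $J$. Each phase moves by at most $2|J|$, so each sum changes by at most $4D^3|J|/\tau$.

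The two modified sums are equal. Indeed, they depend on the ending or starting rectangles only through their number and the sum of their types. So $\Phi$ changes by at most $8D^3|J|/\tau$ across $J$.

Let $\gamma$ be the measure of the crowded heights. Summing over all good intervals and gaps gives
$$\theta\Big(\frac{\gamma}{2\tau}-D^4X\Big)\le2D^3+\frac{8D^3\beta}{\tau}.$$
Therefore $\gamma\le2\tau D^4X+(4\tau D^3+16D^3\beta)/\theta=O(M^2/D)$. □

LEMMA 11. *Let $I$ be an interval of length $4M$ in which the bad heights have measure at most $\tau/20$. If $z\in I$ is good and not crowded, then $S(z')=S(z)$ for every good $z'\ge z$ in $I$.*

PROOF. We show by induction that at each gap between $z$ and $z'$, the ending and starting rectangles are equal in number and all have one type.

Suppose this holds for the gaps before $J$. At each of those gaps, pair the ending rectangles with the starting ones. Passing from a rectangle to its partner at a gap $J'$ changes the phase function by at most $2|J'|$. The phases of two types drift apart at rate at most $D\theta$. So at the bottom of $J$, rectangles of different types have phases at distance at least
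$$\tau-4MD\theta-4\cdot\frac{\tau}{20}>\frac\tau2.$$

The rectangles ending at $J$ have phases within $2|J|\le\tau/10$ of 0. If there are any, they therefore have a single type $v$. The starting rectangles have the same signature, so they are equally many and satisfy $\sum_i(v_i-v)^2=0$. If none end, then none start. □

PROOF OF THEOREM 2. Take $\lfloor M/4\rfloor$ disjoint intervals of length $4M$ in $[0,X]$. At most $20\beta/\tau=o(M)$ of them contain bad heights of measure above $\tau/20$. The good heights that are crowded or not full have total measure $o(M^2)$, so they occupy measure at least $M/2$ in only $o(M)$ of the intervals. Choose an interval with neither defect.

Its lowest quarter contains a good height $z$ that is not crowded. Above $z$, the interval contains full heights of measure at least $3M-M/2-\tau/20>M$. By Lemma 11 they all have the multiset $S(z)$. This contradicts Lemma 9.

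Hence $\mathrm{Opt}(L)>M^2+M/D^{22}$. Since $\mathrm{lin}(L)=M^2$ and $\log M^2\ge D$ for large $D$, the theorem follows. □

## 5. Remarks.

We have not tried to optimize the exponents $1/10$ and $22$, and the correct power of the logarithm is open. Theorem 2 limits comparisons with $\mathrm{lin}(L)$ and is not a hardness result. It leaves open whether an algorithm analyzed against a stronger bound can gain more.

The improvement in Theorem 1 is asymptotic, and our parameters are useful only for very large instances. Also, the packings of Kenyon and Rémila (2000) can be cut in five guillotine stages, whereas we make no such guarantee for interlocked layers. It would be interesting to know whether an error $o(\sqrt{\mathrm{Opt}})$ is possible with a bounded number of stages.
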